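# A Necessary and Sufficient Condition on Convex Coupling Constraints for Differentially Private Equilibrium Seeking in Large Strongly Monotone Aggregative Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which shared constraints allow the players of a large aggregative game to approximate its variational generalized Nash equilibrium while each entire cost function is protected by pure $\epsilon$-differential privacy. The games are strongly monotone with bounded Lipschitz gradients, decisions are bounded and of fixed dimension, and the feasible set $K$ is any publicly known closed convex set. We define a number $w(K)$, the attack surface of $K$, and prove that three statements are equivalent as the number $m$ of players grows: $w(K)$ tends to zero; a trusted coordinator can make the mean-square error per player vanish for every $\epsilon>0$; the players can do the same without a coordinator, against an adversary who reads all messages. The general algorithm is not computationally efficient. For $n$ affine coupling constraints we give a dual algorithm with error $O(\epsilon^{-1}\sqrt{n/m}\,\ln m)$, with no Slater condition and no dependence on the size of the multipliers. This is worst-case optimal up to the logarithm when $n$ is at most a small multiple of $\epsilon^2m$.

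## I. Introduction

Aggregative games with shared constraints model competition for limited resources, such as market capacity or electric power. When no coordinator is available, the players must exchange messages to find a generalized Nash equilibrium (GNE). These messages can expose their cost functions, which has motivated equilibrium seeking under differential privacy (DP) [2], [3].

Wang [1] proposed a fully distributed private GNE seeking algorithm and stressed that coupling constraints enlarge the "attack surface" of a game. To retain exact convergence, the adjacency relation of [1] admits only changes of cost that leave the equilibrium in place. Later work reduces communication [4], and similar adjacency relations remain in use [5]. If an arbitrary change of cost must be hidden, exactness is lost even for averaging [6]. The natural goal is then an error per player that vanishes in large games.

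Related goals have been studied with a trusted coordinator, under joint DP [7]. Positive results cover matchings with large supply [8], convex programs with few coupling constraints and bounded multipliers [9], and packing and allocation problems [10], [11]. Several of these works also protect constraint data, which is public here. Cummings et al. [12] showed that a short coordinating broadcast is sufficient for joint DP when the objective has low sensitivity. Impossibility is known for particular families [8], [10], and Hsu et al. [8] asked how much more joint DP can do than publish a private signal. To our knowledge, no earlier result says *which* coupling constraints permit private and accurate play, or whether some of them require a coordinator. In private learning, a trusted curator can be exponentially more powerful than any local protocol [13].

This paper answers both questions for pure DP. Throughout, the games are strongly monotone with bounded Lipschitz gradients, decisions lie in $[-1,1]^d$ with $d$ fixed, and the convex feasible set $K$ is known to all players. Error means mean-square distance per player from the variational GNE, so the coupling constraints are met approximately. Our contributions are the following.

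1. We define the attack surface $w(K)$ as a geometric quantity. For $\epsilon\le1/2$, the optimal errors with and without a coordinator satisfy
$$\big(w(K)-\sqrt{2\epsilon}\big)_+^2\le E_{\rm c}(K,\epsilon)\le E_{\rm d}(K,\epsilon)\lesssim\Big(\frac{w(K)+m^{-1/2}}{\epsilon}\Big)^{\frac1{2d+2}}.$$
Hence vanishing error for every budget is possible exactly when $w(K)\to0$, and a coordinator does not enlarge the class of such constraints. The number of constraints is unrestricted.

2. The main tool is a transfer lemma for projections onto convex sets. It shows that two populations which agree on certain additive tests can use each other's decision rules. The resulting algorithm is not computationally efficient.

3. For $n\ge1$ affine coupling constraints, the setting of [1], a dual algorithm attains error $O(\epsilon^{-1}\sqrt{n/m}\,\ln m)$ for every constraint matrix and all convex local sets. This is worst-case optimal up to $\ln m$ when $n$ is at most a small multiple of $\epsilon^2m$. In particular, at a fixed budget, one shared constraint can raise the error from $O(1/m)$ to $\Omega(1/\sqrt m)$.

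Sec. II formulates the problem. Sec. III constructs a private projection algorithm, and Sec. IV turns it into a GNE seeking algorithm. Sec. V proves the characterization. Sec. VI treats affine constraints, Sec. VII gives examples, and Sec. VIII concludes.

**Notations:** We write $[m]=\{1,\dots,m\}$ with $m\ge2$, $\mathcal X=[-1,1]^d$, and $\bar x=\frac1m\sum_ix_i$. The $j$th entry of $v$ is $[v]_j$, and $\|\cdot\|$ is the Euclidean norm. The symbols $\lesssim$ and $\gtrsim$ hide constants that depend only on $d$ and on $\mu,L$ from Assumption 1. Budgets satisfy $0<\epsilon\le1/2$. Ties in public computations are broken by a fixed rule.

## II. Problem Formulation and Preliminaries

### A. On GNE Seeking

Player $i$ chooses $x_i\in\mathcal X$ and has a private cost $J_i(x_i,\bar x)$. Local and coupling constraints together form a public, nonempty, closed convex set $K\subseteq\mathcal X^m$. As in [1], let
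$$F_i=\nabla_1J_i+\tfrac1m\nabla_2J_i,\qquad F(x)={\rm col}\big(F_i(x_i,\bar x)\big)_{i\in[m]}.$$

**Assumption 1.** Constants $0<\mu\le1$ and $L\ge4$ are fixed. The map $F$ is $\mu$-strongly monotone on $\mathcal X^m$. On $\mathcal X^2$, each $F_i$ satisfies $\|F_i\|_\infty\le L$ and
$$\|F_i(v,u)-F_i(v',u')\|\le L(\|v-v'\|+\|u-u'\|).$$

The variational GNE is the unique $x^*\in K$ with $\langle F(x^*),x-x^*\rangle\ge0$ for all $x\in K$.

Let $\Pi$ be the Euclidean projection onto $K$, with blocks $\Pi_i$. It is nonexpansive, and it is the gradient of the convex function
$$\varphi(a)=\max_{x\in K}\big\{\langle a,x\rangle-\tfrac12\|x\|^2\big\}.$$
Therefore
$$0\le\varphi(a+u)-\varphi(a)-\langle\Pi(a),u\rangle\le\tfrac12\|u\|^2.\tag{1}$$

A *target game* has costs $J_i=\frac12\|x_i-a_i\|^2$ with targets $a_i\in3\mathcal X$. It satisfies Assumption 1, and its variational GNE is $\Pi(a)$.

### B. On Differential Privacy

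**Definition 1.** Two games on $K$ satisfying Assumption 1 are adjacent if they differ only in the cost of one player.

In a *distributed algorithm*, the players send a finite or infinite sequence $\mathcal O$ of messages. Earlier messages determine who speaks next. The law of each message depends only on the sender's cost and the earlier messages. Player $i$ computes its output $\hat x_i$ from $J_i$, $\mathcal O$ and independent randomness. Hidden internal states add no power, since a player can resample its state given its cost and the messages.

In a *coordinated algorithm*, a trusted party sees all costs and sends $\hat x_i$ secretly to player $i$.

**Definition 2.** A distributed algorithm is $\epsilon$-private if $\mathbb P[\mathcal O\in\mathcal A]\le e^\epsilon\,\mathbb P'[\mathcal O\in\mathcal A]$ for all adjacent games and all events $\mathcal A$. A coordinated algorithm is $\epsilon$-private if the same inequality holds for $\hat x_{-i}$ whenever the games differ in player $i$ (joint DP [7]).

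The error of an algorithm is the supremum of $\frac1m\mathbb E\|\hat x-x^*\|^2$ over games satisfying Assumption 1. Let $E_{\rm d}(K,\epsilon)$ and $E_{\rm c}(K,\epsilon)$ be the infimal errors of $\epsilon$-private distributed and coordinated algorithms. A coordinator can simulate the players, so $E_{\rm c}\le E_{\rm d}$. Relaying a message costs no privacy, so our algorithms run on every connected graph.

### C. On the Attack Surface

Let $\xi_1,\dots,\xi_m$ be independent uniform signs.

**Definition 3.** The attack surface of $K$ is
$$w(K)=\frac1m\sup_{S,s,j}\ \mathbb E\max_b\sum_{i\in S}\xi_i[\Pi_i(b)]_j.$$
The supremum is over $S\subseteq[m]$, $s\in3\mathcal X$ and $j\in[d]$. The maximum is over $b\in(3\mathcal X)^m$ with $b_i=s$ for all $i\in S$. We also write $\bar w=w(K)+m^{-1/2}$.

The players in $S$ are observers with a fixed cost. The number $w(K)\in[0,1]$ measures how well the other players can imprint a random pattern on the observers' equilibrium decisions.

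For bounded $Y\subset\mathbb R^m$, let $\mathcal R(Y)=\mathbb E\sup_{y\in Y}\langle\xi,y\rangle$. This functional is additive under Minkowski sums, and $\mathcal R(tY)=|t|\mathcal R(Y)$. By the contraction lemma [14, Lemma 26.9], it does not increase when a 1-Lipschitz function is applied to each coordinate.

**Lemma 1.** Let $\zeta_1,\dots,\zeta_m$ be independent and centered, each taking values in an interval of length $B$. If $Y\subseteq[-b,b]^m$ is nonempty, then
$$\mathbb E\sup_{y\in Y}|\langle\zeta,y\rangle|\le B\big(2\mathcal R(Y)+b\sqrt m\big).$$

*Proof.* Let $\zeta'$ be an independent copy of $\zeta$. Jensen's inequality, symmetry and contraction give
$$\mathbb E\sup_y\langle\pm\zeta,y\rangle\le\mathbb E\sup_y\sum_i\xi_i|\zeta_i-\zeta_i'|y_i\le B\mathcal R(Y).$$
Fix $y^0\in Y$ and take expectations in
$$\sup_y|\langle\zeta,y\rangle|\le|\langle\zeta,y^0\rangle|+\sup_y\langle\zeta,y-y^0\rangle+\sup_y\langle-\zeta,y-y^0\rangle.\qquad\blacksquare$$

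## III. Differentially-Private Projection

Our building block is the following task. Player $i$ holds $a_i\in2\mathcal X$ and needs $\Pi_i(a)$. A *projection routine* publishes messages that are $\epsilon$-private with respect to a change of one $a_i$. It returns $\hat x_i\in\mathcal X$ as a function of $a_i$ and the messages. Its error is $\sup_a\frac1m\mathbb E\|\hat x-\Pi(a)\|^2$.

The players will fit a public surrogate population to noisy reports. Each player then computes what it would receive, with its true target, in that population.

Fix $h\in(0,1/2]$ and a grid $\mathcal G\subset2\mathcal X$ with $q\lesssim h^{-d}$ points, such that each $s\in2\mathcal X$ has a nearest grid point $\lfloor s\rceil$ within distance $h$. A *profile* $\rho=(\rho_1,\dots,\rho_m)$ consists of finitely supported probability measures on $3\mathcal X$. It generates independent random targets $z_i$ as follows. With probability $h$, player $i$ is *reset* and $z_i$ is uniform on $\mathcal G$. Otherwise $z_i\sim\rho_i$. Define
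$$\Phi(\rho)=\mathbb E\varphi(z),\qquad U_i^\rho(s)=\mathbb E[\varphi(s,z_{-i})-\varphi(0,z_{-i})],\qquad X_i^\rho(s)=\mathbb E\,\Pi_i(s,z_{-i}).$$
The function $U_i^\rho$ is convex. Its gradient is the decision rule $X_i^\rho$, which is 1-Lipschitz with values in $\mathcal X$. For $s\in\mathcal G$, let
$$V_i^\rho(s)=\int_0^1\big\langle s,X_i^\rho(\lfloor ts\rceil)\big\rangle\,dt,\qquad\text{so that}\quad|V_i^\rho(s)-U_i^\rho(s)|\le2\sqrt d\,h.\tag{2}$$

The *test family* $\mathcal F$ consists of the arrays $V^\rho$ and $\langle X^\rho,X^{\rho'}\rangle$, indexed by $(i,s)\in[m]\times\mathcal G$, for all profiles $\rho,\rho'$. For an array $\zeta$, write
$$\zeta(f)=\sum_i\sum_{s\in\mathcal G}\zeta_i(s)f_i(s),\qquad\|\zeta\|_{\mathcal F}=\sup_{f\in\mathcal F}|\zeta(f)|.$$

---

**Algorithm 1: Differentially-private projection onto a convex set**

Parameters: $h=\min\{1/2,(\bar w/\epsilon)^{1/(2d+2)}\}$ and $p=1/(1+e^{\epsilon/2})$.

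1. Player $i$ forms the indicator vector of $\lfloor a_i\rceil$ in $\{0,1\}^{\mathcal G}$, flips each bit independently with probability $p$, and broadcasts the result $o_i$.
2. Every player sets $\hat\rho_i(s)=(o_i(s)-p)/(1-2p)$ and computes a profile $\rho'$ supported on $\mathcal G$ that minimizes $\|\rho'-\hat\rho\|_{\mathcal F}$.
3. Player $i$ outputs $\hat x_i=X_i^{\rho'}(\lfloor a_i\rceil)$.

---

Step 1 is randomized response [15], and Step 2 is minimum-distance estimation [16]. The reports are too noisy to locate any individual target. We show that they nevertheless determine the decision rules.

### A. Accuracy Analysis

**Lemma 2 (transfer).** Let $\rho,\rho'$ be profiles supported on $\mathcal G$, and let $\Delta=\|\rho-\rho'\|_{\mathcal F}+4\sqrt d\,hm$. Then
$$\sum_i\sum_{s\in\mathcal G}\rho_i(s)\,\|X_i^\rho(s)-X_i^{\rho'}(s)\|^2\le18\Delta.$$

*Proof.* Put $v=X^\rho-X^{\rho'}$, $\Gamma=\rho(\|v\|^2)$ and $\Gamma'=\rho'(\|v\|^2)$. By (2) and the definition of $\mathcal F$, every profile $\pi$ satisfies
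$$|(\rho-\rho')(U^\pi)|\le\Delta,\qquad|(\rho-\rho')(\langle X^\pi,v\rangle)|\le2\Delta.\tag{3}$$
Expanding $\|v\|^2$ also gives $\Gamma'\le\Gamma+4\Delta$.

Let $\rho_+$ and $\rho'_+$ be the images of $\rho$ and $\rho'$ under the maps $s\mapsto s+v_i(s)/2$. They are profiles because $v_i(s)\in2\mathcal X$. We estimate
$$I=\frac{\Phi(\rho_+)-\Phi(\rho)-\Phi(\rho'_+)+\Phi(\rho')}{1-h}$$
in two ways.

*First estimate.* Couple the targets generated by $\rho$ and $\rho_+$ so that exactly the players who are not reset move, each by $v_i(z_i)/2$. Do the same for $\rho'$ and $\rho'_+$. Apply the lower bound of (1) to the first pair and the upper bound to the second. With (3), this gives
$$I\ge\tfrac12\rho(\langle X^\rho,v\rangle)-\tfrac12\rho'(\langle X^{\rho'},v\rangle)-\tfrac18\Gamma'\ge\tfrac12\Gamma-\Delta-\tfrac18\Gamma'.\tag{4}$$

*Second estimate.* The function $\Phi$ is affine in each $\rho_i$. Differentiating along $\pi^t=t\rho+(1-t)\rho'$ gives
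$$\frac{\Phi(\rho)-\Phi(\rho')}{1-h}=\int_0^1(\rho-\rho')(U^{\pi^t})\,dt\ge-\Delta.$$
In the same way, with $\pi_+^t=t\rho_++(1-t)\rho'_+$,
$$\frac{\Phi(\rho_+)-\Phi(\rho'_+)}{1-h}=\int_0^1(\rho-\rho')\big(U^{\pi_+^t}(\cdot+v/2)\big)\,dt.$$
For every profile $\pi$, (1) shows that $U_i^\pi(s+v_i(s)/2)$ exceeds $U_i^\pi(s)+\frac12\langle X_i^\pi(s),v_i(s)\rangle$ by an amount in $[0,\|v_i(s)\|^2/8]$. By (3), the last integral is therefore at most $2\Delta+\Gamma/8$. Hence
$$I\le3\Delta+\tfrac18\Gamma.\tag{5}$$

Combining (4), (5) and $\Gamma'\le\Gamma+4\Delta$ gives $\Gamma/4\le9\Delta/2$. $\blacksquare$

**Remark 1.** Controlling a function through the size of its set of gradients is an idea from nonlinear large deviations [17], [18]. The point of Lemma 2 is that it recovers the gradient itself from additive statistics. It relies on $\Pi$ being a gradient.

The next lemma uses the resets to bound the size of $\mathcal F$ by the attack surface.

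**Lemma 3.** In Algorithm 1, let $\rho_i$ be the point mass at $\lfloor a_i\rceil$. Then $\mathbb E\|\hat\rho-\rho\|_{\mathcal F}\lesssim q^2\bar wm/(h\epsilon)$.

*Proof.* Fix $s\in\mathcal G$ and $j\in[d]$. Generate $z$ from any profile $\pi$, and let $S$ be the set of players who are reset to $s$. The event $i\in S$ has probability $h/q$ and is independent of $z_{-i}$. Thus, for every sign vector $\xi$,
$$\sum_i\xi_i[X_i^\pi(s)]_j=\frac qh\,\mathbb E_{S,z}\sum_{i\in S}\xi_i[\Pi_i(z)]_j\le\frac qh\,\mathbb E_S\max_b\sum_{i\in S}\xi_i[\Pi_i(b)]_j,$$
where $b$ ranges as in Definition 3. The law of $S$ does not depend on $\pi$. So the vectors $([X_i^\pi(s)]_j)_{i\in[m]}$, over all $\pi$, form a set with $\mathcal R\le\gamma:=qw(K)m/h$.

By the definition of $V$, the vectors $(V_i^\pi(s))_i$ form a set with $\mathcal R\le2d\gamma$. For the product tests, use $xy=\frac14(x+y)^2-\frac14(x-y)^2$. Since $t^2/4$ is 1-Lipschitz on $[-2,2]$, contraction gives $\mathcal R\le4d\gamma$. All tests are bounded by $2d$.

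For fixed $s$, the variables $\hat\rho_i(s)-\rho_i(s)$ are independent and centered. Each lies in an interval of length $\coth(\epsilon/4)\le5/\epsilon$. Apply Lemma 1 to both kinds of tests and sum over the $q$ values of $s$. $\blacksquare$

### B. Differential-Privacy Analysis and Overall Guarantee

**Theorem 1.** For every nonempty closed convex $K\subseteq\mathcal X^m$, Algorithm 1 is a one-round $\epsilon$-private projection routine with error $\lesssim(\bar w/\epsilon)^{1/(2d+2)}$.

*Proof.* Changing $a_i$ changes at most two input bits. Each contributes a likelihood ratio of at most $e^{\epsilon/2}$. This proves privacy.

Let $b_i=\lfloor a_i\rceil$, and let $\rho$ be as in Lemma 3. Step 2 ensures $\|\rho'-\rho\|_{\mathcal F}\le2\|\hat\rho-\rho\|_{\mathcal F}$. Lemmas 2 and 3 give
$$\mathbb E\sum_i\|\hat x_i-X_i^\rho(b_i)\|^2\lesssim m\Big(h+\frac{\bar w}{h^{2d+1}\epsilon}\Big).$$
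The vector $X_i^\rho(b_i)$ is the mean of $\Pi_i(z)$ given that $i$ is not reset. By Jensen's inequality and nonexpansiveness,
$$\sum_i\|X_i^\rho(b_i)-\Pi_i(b)\|^2\le\frac{\mathbb E\|z-b\|^2}{1-h}\le32dhm.$$
Finally, $\|\Pi(b)-\Pi(a)\|^2\le h^2m$. If $h<1/2$, the choice of $h$ gives the claim. If $h=1/2$, the claim follows because the error never exceeds $4d$. $\blacksquare$

## IV. Differentially-Private GNE Seeking

As in [1], we treat GNE seeking as a perturbed fixed-point iteration. Here the unperturbed map is $x\mapsto\Pi(x-\alpha F(x))$, and the projection is carried out by a private routine. The game need not have a potential.

---

**Algorithm 2: Differentially-private GNE seeking**

Parameters: $\alpha=\mu/(4L^2)$, $\theta=(1-\mu^2/(4L^2))^{1/4}$, the least $T$ with $\theta^{2T}\le1/m$, and $\epsilon_k=\frac\epsilon2(1-\theta)\theta^{T-k}$.

Set $x_i^0=0$. **For** $k=1,\dots,T$:

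1. Player $i$ broadcasts $x_i^{k-1}$ with independent Laplace noise of scale $2d/\epsilon_k$ in each entry. Let $\sigma^k$ be the projection onto $\mathcal X$ of the average message.
2. Player $i$ sets $a_i^k=x_i^{k-1}-\alpha F_i(x_i^{k-1},\sigma^k)\in2\mathcal X$.
3. The players run a projection routine on $a^k$ with budget $\epsilon_k$ and obtain $x^k$.

Player $i$ outputs $x_i^T$.

---

In the *coordinated version*, the coordinator performs Step 1 by adding noise of scale $2d/(m\epsilon_k)$ directly to $\bar x^{k-1}$. It may also generate the messages of the projection routine.

## V. Convergence and Privacy Analysis

### A. Guarantees of Algorithm 2

**Lemma 4.** Let Assumption 1 hold. Suppose that, for every budget $\epsilon$, the projection routine has error at most $A\epsilon^{-r}$, where $0\le r\le2$. Then Algorithm 2 is $\epsilon$-private with error $\lesssim A\epsilon^{-r}+1/(\epsilon^2m)$. In the coordinated version, the last term is $1/(\epsilon m)^2$.

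*Proof.* Each player's state is a function of its own cost and the earlier messages. Given those messages, adjacent games therefore differ in only one player's input to Steps 1 and 3. Each of these steps is $\epsilon_k$-private, and $2\sum_k\epsilon_k\le\epsilon$. By composition, the message sequence is $\epsilon$-private. The vector $\hat x_{-i}$ depends on $J_i$ only through the messages, which covers the coordinated version.

The map $F$ is $2L$-Lipschitz. Hence $x\mapsto\Pi(x-\alpha F(x))$ fixes $x^*$ and contracts by the factor $(1-2\alpha\mu+4\alpha^2L^2)^{1/2}=\theta^2$. Also $\mathbb E\|\sigma^k-\bar x^{k-1}\|^2\le8d^3/(\epsilon_k^2m)$. For $e_k=(\frac1m\mathbb E\|x^k-x^*\|^2)^{1/2}$, Minkowski's inequality gives
$$e_k\le\theta^2e_{k-1}+\frac{\alpha L\sqrt{8d^3}}{\epsilon_k\sqrt m}+\sqrt A\,\epsilon_k^{-r/2}.$$
When this recursion is unrolled, the $k$th perturbation is multiplied by $\theta^{2(T-k)}$. It exceeds the last perturbation by a factor of at most $\theta^{-(T-k)}$. Summing the geometric series yields
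$$e_T\lesssim\frac1m+\frac1{\epsilon\sqrt m}+\sqrt A\,\epsilon^{-r/2}.$$
In the coordinated version, $m$ replaces $\sqrt m$. $\blacksquare$

### B. A Lower Bound for All Algorithms

The next lemma is a form of the packing argument for pure DP [19].

**Lemma 5.** $w(K)\le\sqrt{E_{\rm c}(K,\epsilon)}+\sqrt{2\epsilon}$.

*Proof.* Take an $\epsilon$-private coordinated algorithm with error $E$, and fix $S,s,j$. For each $\xi\in\{\pm1\}^S$, let $b^\xi$ attain the maximum in Definition 3, and put $y^\xi=([\Pi_i(b^\xi)]_j)_{i\in S}$. Draw $\xi$ uniformly and run the algorithm on the target game $b^\xi$. Let $\hat y$ be the corresponding entries of its output, clipped to $[-1,1]$.

Let $P_*$ be the law of $\hat y$ when all targets equal $s$. That game is reached from $b^\xi$ by at most $m$ changes, all outside $S$. So the law of $\hat y$ given $\xi$ is at most $e^{\epsilon m}P_*$, and
$$\mathbb E\,e^{t\langle\xi,\hat y\rangle}\le e^{\epsilon m}e^{t^2m/2}.$$
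Jensen's inequality with $t=\sqrt{2\epsilon}$ gives $\mathbb E\langle\xi,\hat y\rangle\le m\sqrt{2\epsilon}$. The Cauchy–Schwarz inequality gives $\mathbb E\langle\xi,y^\xi-\hat y\rangle\le m\sqrt E$. Add these bounds and take the supremum over $S,s,j$. $\blacksquare$

### C. The Characterization

**Theorem 2.** Under Assumption 1, every nonempty closed convex $K\subseteq\mathcal X^m$ and every $\epsilon\in(0,1/2]$ satisfy
$$\big(w(K)-\sqrt{2\epsilon}\big)_+^2\le E_{\rm c}(K,\epsilon)\le E_{\rm d}(K,\epsilon)\lesssim\Big(\frac{w(K)+m^{-1/2}}\epsilon\Big)^{\frac1{2d+2}}.\tag{6}$$
Consequently, for fixed $d,\mu,L$ and any sequence $K_m\subseteq\mathcal X^m$ of such sets, the following are equivalent as $m\to\infty$:

1. $w(K_m)\to0$;
2. $E_{\rm d}(K_m,\epsilon)\to0$ for every $\epsilon>0$;
3. $E_{\rm c}(K_m,\epsilon)\to0$ for every $\epsilon>0$.

*Proof.* The lower bound is Lemma 5. For the upper bound, use Algorithm 1 inside Algorithm 2 and apply Theorem 1 and Lemma 4. If $\bar w\le\epsilon$, the term $1/(\epsilon^2m)\le(\bar w/\epsilon)^2$ is absorbed. Otherwise the bound follows from $E_{\rm d}\le4d$.

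Both errors are nonincreasing in $\epsilon$, so (6) gives 1 ⇒ 2 ⇒ 3. Under statement 3, Lemma 5 gives $\limsup_m w(K_m)\le\sqrt{2\epsilon}$ for every $\epsilon$, which is statement 1. $\blacksquare$

**Remark 2.** There is a fourth equivalent condition: for every $\epsilon>0$, a *nonprivate* coordinator can attain vanishing error by broadcasting $\lfloor\epsilon m\rfloor$ bits, with shared randomness allowed. For these games, this supplies a converse to the sufficient condition of [12].

Indeed, the proof of Lemma 5 applies to such a protocol, with $P_*$ the law under a uniformly random broadcast. Conversely, the privacy proof of Algorithm 2 does not use monotonicity, so its message law is at most $e^{\epsilon m}$ times that of one fixed game. Rejection sampling among $\lceil e^{2\epsilon m}\rceil$ shared samples reproduces this law, except with probability at most $\exp(-e^{\epsilon m})$. The coordinator broadcasts the accepted index, and $\epsilon$ is arbitrary.

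## VI. Affine Coupling Constraints

Now let
$$K=\Big\{x\in\textstyle\prod_i\Omega_i:\ \sum_iC_ix_i\le c\Big\}\neq\emptyset,\tag{7}$$
where the sets $\Omega_i\subseteq\mathcal X$ are closed and convex, $C_i\in\mathbb R^{n\times d}$, and $n\ge1$. We replace each $\Omega_i$ by $\{x_i:x\in K\}$, which does not change $K$.

### A. Dual Geometry

For $a\in(2\mathcal X)^m$ and $\lambda\ge0$, define the convex dual function
$$g_a(\lambda)=\langle c,\lambda\rangle+\sum_i\max_{x\in\Omega_i}\big\{\langle a_i-C_i^T\lambda,x\rangle-\tfrac12\|x\|^2\big\}.$$
Let $x_i(a_i,\lambda)$ be the maximizers, so that $\nabla g_a(\lambda)=c-\sum_iC_ix_i(a_i,\lambda)$. Changing one target changes $g_a$ by at most $4d$, uniformly in $\lambda$. The Lagrangian is 1-strongly concave and is at least $\varphi(a)$ at $\Pi(a)$. Thus
$$\tfrac12\|x(a,\lambda)-\Pi(a)\|^2\le g_a(\lambda)-\varphi(a).\tag{8}$$

Let $\Lambda=[0,M]^n$. By the minimax theorem, $\min_\Lambda g_a$ is the value of the primal problem with an $\ell_1$ penalty of weight $M$ on violations. By compactness, this value decreases to $\varphi(a)$ as $M\to\infty$. By Dini's theorem, we can fix a public $M$ such that $\min_\Lambda g_a\le\varphi(a)+1$ for all $a$.

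The number $M$ may be huge. We keep it out of the error by measuring noise in the local norms of self-concordant functions, a device used in bandit optimization [20].

**Lemma 6 ([21, Ch. 2], [22, Ch. 4]).** Every nonempty compact convex $\Omega\subset\mathbb R^d$ has a $\nu$-self-concordant barrier $B$ on its relative interior, with $\nu=O(d)$. Normalize it by $\min B=B(o)=0$. Take derivatives within the affine hull, and put $\|u\|_y^2=\langle\nabla^2B(y)u,u\rangle$. For $x\in\Omega$ and relative interior points $y,y'$:

(a) $B((1-t)x+to)\le\nu\ln(1/t)$ for $0<t\le1$.

(b) $\langle\nabla B(y),x-y\rangle\le\nu$ and $\langle\nabla B(y')-\nabla B(y),y'-y\rangle\ge\|y'-y\|_y-1$.

(c) The conjugate $G$ of $B$ is smooth on $\mathbb R^d$. With $\omega(t)=t-\ln(1+t)$,
$$G(v+u)-G(v)-\langle\nabla G(v),u\rangle\ge\omega\big(\|\nabla^2G(v)^{1/2}u\|\big).$$
If $y=\nabla G(v)$, then $\nabla B(y)$ is the component of $v$ along the affine hull, and $\nabla^2G(v)$ is the pseudoinverse of $\nabla^2B(y)$.

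Let $B_i,G_i,o_i$ correspond to $\Omega_i$. Define the public quantities
$$\Psi(\lambda)=\langle c,\lambda\rangle+\sum_iG_i(-C_i^T\lambda),\qquad y_i(\lambda)=\nabla G_i(-C_i^T\lambda),\qquad H_i(\lambda)=\nabla^2G_i(-C_i^T\lambda).$$
Let $D(\lambda',\lambda)=\Psi(\lambda')-\Psi(\lambda)-\langle\nabla\Psi(\lambda),\lambda'-\lambda\rangle$. Using pseudoinverses, put $r_i(s,\lambda)=H_i(\lambda)^{-1/2}(x_i(s,\lambda)-y_i(\lambda))$. Then
$$\nabla g_a(\lambda)=\nabla\Psi(\lambda)-\sum_iC_iH_i(\lambda)^{1/2}r_i(a_i,\lambda).\tag{9}$$

**Lemma 7.** For all $s\in2\mathcal X$ and $\lambda\in\Lambda$, we have $\|r_i(s,\lambda)\|\le R:=2\nu+6d+2$. If $\lambda^*$ minimizes $g_a$ on $\Lambda$, then $\Psi(\lambda^*)-\min_\Lambda\Psi\lesssim m\ln m$.

*Proof.* Write $v=-C_i^T\lambda$, $x=x_i(s,\lambda)$, $y=y_i(\lambda)$ and $y'=(x+y)/2$. Optimality of $x$ gives $\langle v,x-y\rangle\ge\langle s-x,y-x\rangle\ge-6d$. Since $y'-y=x-y'$, Lemma 6(b) yields
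$$\tfrac12\|x-y\|_y-1\le\langle\nabla B_i(y'),x-y'\rangle-\tfrac12\langle v,x-y\rangle\le\nu+3d.$$
As $\|r_i(s,\lambda)\|=\|x-y\|_y$, the first claim follows.

Because $B_i\ge0$, we have $\Psi\le g_a+3dm$. Hence $\Psi(\lambda^*)\le\varphi(a)+1+3dm\lesssim m$. For each $i$, choose a point of $K$ whose $i$th block is $o_i$. Let $z\in K$ be the average of these $m$ points. Lemma 6(a) gives $B_i(z_i)\le\nu\ln m$. So, for all $\lambda\ge0$,
$$\Psi(\lambda)\ge\Big\langle c-\sum_iC_iz_i,\lambda\Big\rangle-\sum_iB_i(z_i)\ge-m\nu\ln m.\qquad\blacksquare$$

### B. Upper Bounds

The next routine is mirror descent on $g_a$, with $\Psi$ as the mirror map. A public stopping rule, in the spirit of privacy filters [23], makes the privacy guarantee pure.

---

**Algorithm 3: Differentially-private projection under affine coupling**

Parameters: $T=\lceil\kappa_2m^2\ln m\rceil$, $\beta=\kappa_1\epsilon/\sqrt{T\ln m}$ and $\eta=\epsilon\sqrt{m/n}/T$. The constant $\kappa_1$ is small, and then $\kappa_2$ is large, both depending only on $d$.

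Round each target to the grid $\mathcal G'=2\mathcal X\cap\frac1m\mathbb Z^d$. Let $\lambda^1$ minimize $\Psi$ on $\Lambda$. All players start active, with public scores $\ell_i(s)=0$ for $s\in\mathcal G'$. **For** $t=1,\dots,T$:

1. Each active player broadcasts $d$ independent signs $b_i$ with $\mathbb Eb_i=\beta r_i(a_i,\lambda^t)/R$. Put $\hat r_i^t=Rb_i/\beta$. For a retired player, put $\hat r_i^t=r_i(0,\lambda^t)$.
2. For each active $i$ and each $s\in\mathcal G'$, add $\sum_j\ln\big(1+\beta[b_i]_j[r_i(s,\lambda^t)]_j/R\big)$ to $\ell_i(s)$. Retire $i$ if $\max_s|\ell_i(s)|>\epsilon/4$.
3. Put $\hat g^t=\nabla\Psi(\lambda^t)-\sum_iC_iH_i(\lambda^t)^{1/2}\hat r_i^t$. Let $\lambda^{t+1}$ minimize $\eta\langle\hat g^t,\lambda\rangle+D(\lambda,\lambda^t)$ on $\Lambda$.

Player $i$ outputs $x_i(a_i,\bar\lambda)$, where $\bar\lambda=\frac1T\sum_{t=1}^T\lambda^t$.

---

The routine has polynomially many rounds. Given the barriers, each update is a convex program in $n$ variables.

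**Theorem 3.** Under Assumption 1, every set $K$ of the form (7) satisfies
$$E_{\rm d}(K,\epsilon)\lesssim\frac{\ln m}\epsilon\sqrt{\frac nm},\qquad E_{\rm c}(K,\epsilon)\lesssim\frac n{\epsilon m}.$$
Without coupling constraints, $E_{\rm d}\lesssim1/(\epsilon^2m)$ and $E_{\rm c}\lesssim1/(\epsilon m)^2$.

*Proof.* Without coupling, each player projects exactly on its own, and Lemma 4 applies with $A=0$. With coupling, it suffices to give projection routines with the stated errors. The extra terms of Lemma 4 are absorbed when they are at most 1, and otherwise the bounds follow from the trivial bound $4d$.

*Privacy of Algorithm 3.* The scores and retirement times are functions of the messages. The probability of a message sequence is $\prod_ie^{\ell_i(a_i)}$, evaluated at the final scores, times a factor independent of $a$. One round changes a score by at most $2d\beta\le\epsilon/4$. Hence $|\ell_i(s)|\le\epsilon/2$ always, and the routine is $\epsilon$-private.

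*Retirement is rare.* Each sign adds to $\ell_i(s)$ a term of size at most $2\beta$, whose conditional mean has size at most $2\beta^2$. For small $\kappa_1$, the total drift is at most $2dT\beta^2\le\epsilon/8$. By the maximal Azuma inequality and a union bound over $\mathcal G'$, player $i$ retires with probability at most
$$2(5m)^d\exp\Big(-\frac{\epsilon^2}{2048\,dT\beta^2}\Big)\le\frac1m.$$

*One step.* Optimality of $\lambda^{t+1}$ gives
$$\eta\langle\hat g^t,\lambda^{t+1}-\lambda^*\rangle\le D(\lambda^*,\lambda^t)-D(\lambda^*,\lambda^{t+1})-D(\lambda^{t+1},\lambda^t).$$
Put $u_i=H_i(\lambda^t)^{1/2}C_i^T(\lambda^{t+1}-\lambda^t)$. By the definition of $\hat g^t$,
$$\langle\hat g^t,\lambda^t-\lambda^{t+1}\rangle=\Psi(\lambda^t)-\Psi(\lambda^{t+1})+D(\lambda^{t+1},\lambda^t)+\langle\hat r^t,u\rangle.$$
Since $\omega(t)/t^2$ is decreasing, Lemma 6(c) gives $D(\lambda^{t+1},\lambda^t)\ge\sum_i\omega(\|u_i\|)\ge\omega(\|u\|)$.

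The vector $u$ lies in a subspace of dimension at most $n$ determined by $\lambda^t$. Let $P^t$ be the orthogonal projector onto it. For large $\kappa_2$, we have $\eta\le1/2$ and $\eta\|\hat r^t\|\le\eta R\sqrt{md}/\beta\le1/4$. Also $\sup_{\tau\ge0}\{s\tau-\omega(\tau)\}=-s-\ln(1-s)\le s^2$ for $0\le s\le1/2$. Therefore
$$\eta\langle\hat r^t,u\rangle-(1-\eta)D(\lambda^{t+1},\lambda^t)\le2\eta^2\|P^t\hat r^t\|^2.$$

*Summation.* Combine the last three displays and sum over $t$. Since $\lambda^1$ minimizes $\Psi$, we have $\Psi(\lambda^1)\le\Psi(\lambda^{T+1})$ and $D(\lambda^*,\lambda^1)\le\Psi(\lambda^*)-\Psi(\lambda^1)$. Thus
$$\sum_t\langle\hat g^t,\lambda^t-\lambda^*\rangle\le\frac{\Psi(\lambda^*)-\Psi(\lambda^1)}\eta+2\eta\sum_t\|P^t\hat r^t\|^2.\tag{10}$$
Given the past, the entries of $\hat r^t$ are independent with variances at most $R^2/\beta^2$, and its mean has squared norm at most $mR^2$. So $\mathbb E\|P^t\hat r^t\|^2\le R^2(m+n/\beta^2)\lesssim n/\beta^2$.

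By (9), the conditional mean of $\hat g^t$ is $\nabla g_{a^t}(\lambda^t)$, where $a^t$ sets the retired players' targets to zero. At most one player retires in expectation, so $\mathbb E\sup_\Lambda|g_{a^t}-g_a|\le4d$. Convexity, (10) and Lemma 7 now give
$$\mathbb Eg_a(\bar\lambda)-\varphi(a)\lesssim1+\frac{m\ln m}{\eta T}+\frac{\eta n}{\beta^2}\lesssim\frac{\sqrt{mn}\,\ln m}\epsilon.$$
The distributed bound follows from (8). Rounding the targets adds only $O(m^{-2})$ per player.

*With a coordinator.* Publish $\lambda\in\Lambda$ with density proportional to $e^{-\tau g_a(\lambda)}$, where $\tau=\epsilon/(8d)$, and output $x(a,\lambda)$. This is the $\epsilon$-private exponential mechanism [24]. We use the standard estimate for log-concave sampling (cf. [25]). Let $Z(\tau)=\int_\Lambda e^{-\tau(g_a-g_a(\lambda^*))}$. Shrinking $\Lambda$ toward $\lambda^*$ and using convexity gives $Z(\tau)\ge t^nZ(t\tau)$ for $0<t\le1$. Differentiating at $t=1$ yields $\mathbb Eg_a(\lambda)-g_a(\lambda^*)\le n/\tau$. Now apply (8). $\blacksquare$

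### C. Lower Bounds

**Theorem 4.** There is an absolute constant $\kappa_0>0$ with the following property. If $\epsilon\le1/2$ and $1\le n\le\kappa_0\epsilon^2m$, then there are sets $K,K'$ of the form (7) with
$$E_{\rm d}(K,\epsilon)\gtrsim\frac1\epsilon\sqrt{\frac nm},\qquad E_{\rm c}(K',\epsilon)\gtrsim\frac n{\epsilon m}.$$

*Proof.* We use $n$ disjoint markets with scalar decisions in $[0,1]$. Unused coordinates and players are fixed at zero. A market has one constraint $\sum x_i\le c$, $N$ *inelastic* players with targets $\pm3$, and $k$ *marginal* players with target 1.

At price $\lambda$, player $i$ receives $a_i-\lambda$ clipped to $[0,1]$. Let $Z$ count the targets equal to 3. If $Z\le c-k$, every marginal player receives 1. If $Z\ge c$, feasibility forces $\lambda\ge1$, and every marginal player receives 0.

For each market independently, a fair coin selects one of two hypotheses below. Fix one market and condition on the targets in the others. Consider the test that declares hypothesis 0 when the average output of its marginal players is at least $1/2$.

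*With a coordinator.* Take $N=k=c=\lceil1/\epsilon\rceil$. All inelastic targets are $-3$ under hypothesis 0, and all are 3 under hypothesis 1. The two laws of the marginal outputs are within a factor $e^{\epsilon N}\le e^2$. So the test errs with probability at least $1/(1+e^2)$. An error of the test costs squared error at least $k/4$. Summing over markets gives the bound for $E_{\rm c}$.

*Without a coordinator.* Take
$$N=\Big\lfloor\frac m{2n}\Big\rfloor,\qquad u=\frac6{\epsilon\sqrt N},\qquad k=\Big\lfloor\frac{uN}{10}\Big\rfloor,\qquad c=\frac N2+\frac{3uN}{10}.$$
For small $\kappa_0$, we have $u\le1$ and $k\ge uN/20$. Each inelastic target independently equals 3 with probability $1/2$ under hypothesis 0, and with probability $(1+u)/2$ under hypothesis 1. By Hoeffding's inequality, the respective events $Z\le c-k$ and $Z\ge c$ fail with probability at most $e^{-2u^2N/25}\le e^{-11}$.

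Let $P_0,P_1$ be the two laws of the messages. We bound their divergence directly; see [26] for general results on interactive testing. The likelihood of a finite prefix factors as $\prod_ip_i(a_i)$, where $p_i$ collects the messages of player $i$. For an inelastic player, put
$$\tau_i=\frac{p_i(3)-p_i(-3)}{p_i(3)+p_i(-3)}.$$
Privacy gives $|\tau_i|\le\epsilon/2$ almost surely. Also $\mathbb E_0\tau_i=0$, because $1+\tau_i$ is the likelihood ratio for conditioning on $a_i=3$. Since $dP_1/dP_0=\prod_i(1+u\tau_i)$,
$${\rm KL}(P_0\|P_1)=-\sum_i\mathbb E_0\ln(1+u\tau_i)\le Nu^2\epsilon^2/4=9.$$
The bound holds for every prefix, and hence for the whole sequence.

The marginal players have fixed costs, so the test is a randomized function of the messages. By the Bretagnolle–Huber inequality [27, Lemma 2.6], its two error probabilities sum to at least $\frac12e^{-9}$. The market therefore contributes expected squared error at least $\frac k8(\frac12e^{-9}-2e^{-11})\gtrsim k$. Summing over markets gives $E_{\rm d}\gtrsim nk/m\gtrsim\epsilon^{-1}\sqrt{n/m}$. $\blacksquare$

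## VII. Examples

*Few constraints.* For (7), Lemma 5 and Theorem 3 with $\epsilon=\min\{1/2,\sqrt{n/m}\}$ give $w(K)\lesssim(n/m)^{1/4}$. Thus $n=o(m)$ always suffices, however ill-conditioned the constraints are. This covers the market-capacity constraints of the Nash–Cournot model in [1] when there are $o(m)$ markets.

*Anonymous constraints.* Suppose the players fall into $k$ classes and $K$ is invariant under permutations within each class. Observers in the same class have the same target, so they receive the same decision. Hence
$$w(K)\le\frac1m\max_S\sum_{\text{classes }\mathcal C}\mathbb E\Big|\sum_{i\in S\cap\mathcal C}\xi_i\Big|\le\sqrt{k/m}.$$
When $k=o(m)$, every such convex set admits private GNE seeking with vanishing error and no coordinator. Examples are the fairness rule $\|x_i-x_j\|\le\delta$ for all pairs, and a cap on the total received by any tenth of the population. The latter consists of exponentially many inequalities.

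*Small markets.* Let $m$ be even and $K=\{x\in[0,1]^m:x_{2j-1}+x_{2j}\le1\text{ for all }j\}$. Take the odd players as observers with target 1. An observer receives 1 when its partner's target is $-3$, and 0 when that target is 3. So $w(K)\ge1/4$. By (6), even a trusted coordinator has error bounded away from zero at any fixed $\epsilon<1/32$.

## VIII. Conclusions

For large strongly monotone aggregative games with a public convex feasible set and fixed decision dimension, the attack surface $w(K)$ decides whether the error can vanish under every pure privacy budget. The answer is the same with and without a trusted coordinator. For affine coupling, in the range of Theorem 4, the coordinator improves the worst-case rate from $\epsilon^{-1}\sqrt{n/m}$, up to a logarithm, to $n/(\epsilon m)$.

The equivalence does not address approximate DP or a single large budget. The best exponent in (6), the logarithm in Theorem 3, and efficient algorithms for broader classes of sets remain open.
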